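# HOW FAR THE WEIGHTS CAN BE RELAXED IN HALPERN TYPE ITERATIONS FOR INFINITELY MANY MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Halpern's iteration for convex combinations $\sum_{k\le n}\theta_n^kR_k$ of demiclosed firmly quasi-nonexpansive mappings with a common fixed point in a Hilbert space. The anchoring parameters tend to zero and have infinite sum. Khatibzadeh and Ranjbar proved strong convergence when every column $(\theta_n^k)_n$ has a positive limit. Among the conditions on single columns that ignore scaling and finitely many terms, we find the weakest one that can replace theirs. If the columns are comparable, as for the weights $\lambda_k/(\lambda_1+\dots+\lambda_n)$, it is necessary and sufficient for convergence for all such families in infinite dimension. We also find the exact condition for comparable columns in finite dimension, which is different. For arbitrary weights and dimension at least two, no Borel condition is necessary and sufficient, even if only orthogonal projections are iterated.

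*Mathematics Subject Classification*: 47H09, 47J25, 03E15.

*Key words and phrases*: Halpern iteration, Firmly quasi-nonexpansive mapping, Infinite family, Strong convergence, Non-Borel set.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\rightharpoonup$ and $\to$ stand for weak and strong convergence. A mapping $R:C\to C$ with fixed point set $F(R)\ne\emptyset$ is *firmly quasi-nonexpansive* if
$$\|Rx-q\|^2\le\|x-q\|^2-\|x-Rx\|^2,\qquad \forall (x,q)\in C\times F(R).$$
Equivalently, $\langle x-Rx,x-q\rangle\ge\|x-Rx\|^2$. The set $F(R)$ is then closed and convex. The mapping is *demiclosed* if $y_j\rightharpoonup y$ and $y_j-Ry_j\to0$ imply $y\in F(R)$. We call $(R_k)_{k\ge1}$ an *admissible family* if each $R_k:C\to C$ has both properties and $S:=\bigcap_kF(R_k)\neq\emptyset$.

An *array* consists of numbers $\theta_n^k\ge0$ with $\theta_n^k=0$ for $k>n$ and $\sum_k\theta_n^k=1$. Its $k$-th *column* is $\theta^k=(\theta_n^k)_{n\ge 1}$. We study the following form of Halpern's iteration [6]:
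$$x_{n+1}=\alpha_nu+(1-\alpha_n)\sum_{k=1}^n\theta_n^kR_kx_n,\qquad u,x_1\in C.\tag{1.1}$$
It is always assumed that
$$\alpha_n\in(0,1),\qquad \lim_n\alpha_n=0,\qquad\sum_n\alpha_n=\infty.\tag{1.2}$$
Given $(\alpha_n)$, an array is *good in $H$* if $x_n\to P_Su$ for every $C\subset H$, every admissible family and all $u,x_1\in C$. Here $P_S$ is the metric projection onto $S$.

Combettes [5] treated constant weights for firmly nonexpansive mappings, and Bauschke [3] treated finitely many nonexpansive mappings in cyclic order. Aoyama, Kimura, Takahashi and Toyoda [1] used arrays of bounded variation such that
$$\lim_n\theta_n^k>0,\qquad\forall k\in\mathbb N.\tag{1.3}$$
Maingé [13] allowed vanishing weights under conditions that include $\alpha_n/\theta_n^k\to0$. Khatibzadeh and Ranjbar [11, Theorem 4.2] proved that (1.3) alone makes an array good. Their applications to infinite families use
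$$\theta_n^k=\lambda_k/\Lambda_n\quad(k\le n),\qquad \Lambda_n=\lambda_1+\dots+\lambda_n,\qquad\lambda_k>0,\tag{1.4}$$
with $\sum_k\lambda_k<\infty$. Related results are in [4, 7, 10], and in [2, 12] for methods without an anchor. These works give sufficient conditions. To our knowledge, they leave open the following question.

**Q)** Given $(\alpha_n)$, exactly which arrays are good?

We extend sequences by zero to $\mathbb Z$ and write $w(A)=\sum_{n\in A}w_n$. A *window sequence* is a sequence of finite intervals $I_m\subset\mathbb N$ with $\min I_m\to\infty$ and $\sup_m\alpha(I_m)<\infty$. A set $A\subset\mathbb N$ is *negligible* if $\alpha(A\cap I_m)\to0$ for every window sequence. For a nonzero sequence $w$ in $[0,1]$, put
$$\ell_n=\min\Big\{\ell\in\mathbb N:\ \ell\sum_{|j-n|<\ell}w_j\ge1\Big\},\qquad \rho_n=\ell_n\sum_{|j-n|<\ell_n/4}\alpha_j.$$
We use two conditions on a sequence $w$ in $[0,1]$:

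**(W1)** $w\neq0$, and $\{n:\rho_n\ge\varepsilon\}$ is negligible for every $\varepsilon>0$.

**(W2)** $w(I_m)\to\infty$ for every window sequence with $\inf_m\alpha(I_m)>0$.

For every $(\alpha_n)$ satisfying (1.2), we prove the following.

1. An array whose columns all satisfy (W1) is good in every Hilbert space. No weaker condition on single columns that ignores scaling and finitely many terms is sufficient, even for projections onto hyperplanes of $\ell^2$.
2. Suppose the columns are *comparable*, that is, $\theta_n^j=O(\theta_n^k)$ as $n\to\infty$ for all $j,k$. This holds for (1.4). Then the array is good if and only if its first column satisfies (W1) when $\dim H=\infty$, or (W2) when $1\le\dim H<\infty$.
3. If $\dim H\ge2$, the set of all good arrays is not Borel, and not even analytic. Thus no criterion built from limits, sums and quantifiers over integers answers Q in general.

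Condition (W1) is modelled on Molchanov type criteria for discreteness of the spectrum of Schrödinger operators (see [14]). The length $\ell_n$ is a discrete form of the critical radius of Otelbaev and Shen (see [15]). Our examples use the classical fact that projections onto slowly turning lines move a vector with little loss of norm, which also underlies Hundal's example [8].

Section 2 collects the lemmas. The first two statements are proved in Section 3 and the third in Section 4. Section 5 contains applications to the weights (1.4), to proximal point methods and to convex feasibility.

## 2. SOME LEMMAS

When $(x_n)$ is generated by (1.1) from an admissible family, we write
$$z=P_Su,\qquad T_n=\sum_k\theta_n^kR_k,\qquad D_n=\sum_k\theta_n^k\|x_n-R_kx_n\|^2.$$
The first two lemmas hold for every array.

**Lemma 2.1.** *The sequence $(x_n)$ is bounded. There is $M>0$ such that $\|x_{n+1}-T_nx_n\|\le M\alpha_n$ for all $n$, and*
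$$\sum_{n\in I}\big(D_n+\|x_{n+1}-x_n\|^2\big)\le M(1+\alpha(I))$$
*for every finite interval $I\subset\mathbb N$.*

*Proof.* Convexity of the squared norm gives, for $q\in S$,
$$\|T_nx_n-q\|^2\le\|x_n-q\|^2-D_n,\qquad\|x_n-T_nx_n\|^2\le D_n.\tag{2.1}$$
By induction, $\|x_n-z\|\le\max\{\|u-z\|,\|x_1-z\|\}$. Hence $x_{n+1}-T_nx_n=\alpha_n(u-T_nx_n)=O(\alpha_n)$. It follows that
$$D_n\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+O(\alpha_n),\qquad \|x_{n+1}-x_n\|^2\le2D_n+O(\alpha_n).$$
Summation over $I$ finishes the proof. ■

**Lemma 2.2.** *If $x_n\not\to z$, then there are $k\in\mathbb N$, $\delta>0$ and a continuous affine function $g:H\to\mathbb R$ such that*

(a) *$g\le-1$ on $F(R_k)$;*

(b) *$\|x_n-R_kx_n\|\ge\delta$ whenever $g(x_n)\ge0$;*

(c) *$\{n:g(x_n)\ge1\}$ is not negligible.*

*Proof.* Put $s_n=\|x_n-z\|^2$, $b_n=\langle u-z,x_n-z\rangle$ and $r=\|u-z\|$. By (2.1),
$$\begin{aligned}s_{n+1}&\le\alpha_n^2r^2+(1-\alpha_n)^2(s_n-D_n)+2\alpha_n(1-\alpha_n)\big(b_n+r\sqrt{D_n}\big)\\&\le(1-\alpha_n)s_n+2\alpha_nb_n^++2\alpha_n^2r^2.\end{aligned}$$
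Suppose that $\{n:b_n\ge\varepsilon\}$ is negligible for all $\varepsilon>0$. Fix $L>0$. For large $N$, choose an interval $I_N$ ending at $N$ with $L\le\alpha(I_N)\le L+1$. These intervals form a window sequence, so
$$s_{N+1}\le e^{-L}\sup_ns_n+2\sum_{n\in I_N}\alpha_n(b_n^++\alpha_nr^2)=e^{-L}\sup_ns_n+o(1).$$
As $L$ is arbitrary, $s_n\to0$, contrary to the assumption.

Hence $\{n:b_n\ge\varepsilon\}$ is not negligible for some $\varepsilon>0$. The set
$$K=\{x\in C:\ \|x-z\|^2\le\sup_ns_n,\ \langle u-z,x-z\rangle\ge\varepsilon\}$$
is weakly compact and disjoint from $S$. For each $a\in K$, choose $k$ with $a\notin F(R_k)$, and then $g$ satisfying (a) and $g(a)>1$. Finitely many of the sets $\{g>1\}$ cover $K$. Since finite unions of negligible sets are negligible, one of these functions satisfies (c).

If (b) failed for every $\delta$, weak compactness and demiclosedness would give a point of $F(R_k)$ at which $g\ge0$. This contradicts (a). ■

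For a sequence $w$ in $[0,1]$ and a finitely supported $f:\mathbb Z\to[0,1]$, let
$$E_w(f)=\sum_{n\in\mathbb Z}\big(w_nf_n^2+(f_{n+1}-f_n)^2\big).$$
A *test sequence for $w$* consists of a window sequence $(I_m)$ and functions $f^m:\mathbb Z\to[0,1]$, vanishing outside $I_m$, such that
$$\sup_mE_w(f^m)<\infty,\qquad\inf_m\alpha(\{f^m=1\})>0.$$

**Lemma 2.3.** *A sequence $w$ in $[0,1]$ fails* (W1) *if and only if it has a test sequence.*

*Proof.* For $w=0$, take indicator functions of windows with $1\le\alpha(I_m)\le2$. Let $w\ne0$ and put $J_n=\{j:|j-n|<\ell_n/4\}$, so that $\rho_n=\ell_n\alpha(J_n)$.

Suppose (W1) fails. Then there are $\varepsilon>0$ and a window sequence such that the sets $A_m=\{n\in I_m:\rho_n\ge\varepsilon\}$ satisfy $\inf_m\alpha(A_m)>0$. The function
$$\tau^n_j=\min\{1,(2-4|j-n|/\ell_n)^+\}$$
equals $1$ on $J_n$. Its increments are at most $4/\ell_n$ in absolute value, and its total variation is $2$. The sum of $w$ over its support is at most $2/\ell_n$. Indeed, this is clear if $\ell_n=1$. Otherwise the support lies in $\{j:|j-n|<\ell_n-1\}$, and the minimality of $\ell_n$ applies. Thus $E_w(\tau^n)\le10/\ell_n$.

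Take a minimal $B\subset A_m$ such that the intervals $J_n$, $n\in B$, cover $A_m$. No integer belongs to three of them. Those not contained in $I_m$ contain an endpoint of $I_m$, so there are at most four such intervals. Since $1/\ell_n\le\alpha(J_n)/\varepsilon$ on $B$,
$$\sum_{n\in B}1/\ell_n\le4+2\alpha(I_m)/\varepsilon.$$
Let $f^m=\max_{n\in B}\tau^n$ on $I_m$, and $f^m=0$ elsewhere. Then $f^m=1$ on $A_m$ and $E_w(f^m)\le2+\sum_{n\in B}E_w(\tau^n)$. This gives a test sequence.

Conversely, let a test sequence be given, with $E_w(f^m)\le M$. Fix $m$ and $\varepsilon>0$, and put
$$A=\{n:f^m_n=1,\ \rho_n<\varepsilon\},\qquad U_n=\{j:|j-n|<\ell_n\}.$$
For $n\in A$, either $f^m\ge1/2$ on $U_n$, or $f^m$ changes by more than $1/2$ in fewer than $\ell_n$ steps inside $U_n$. In both cases, the terms of $E_w(f^m)$ involving only indices in $U_n$ add up to at least $1/(4\ell_n)$.

Run through $A$ in order of increasing $\ell_n$, and keep $n$ if $U_n$ is disjoint from the intervals already kept. The resulting set $B$ satisfies $\sum_{p\in B}1/\ell_p\le4M$. Each $n\in A$ can be attached to some $p\in B$ with $\ell_p\le\ell_n$ and $|n-p|<2\ell_n$.

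Fix $p\in B$ and $L=2^i\ell_p$, where $i\ge0$. The points $n$ attached to $p$ with $L\le\ell_n<2L$ lie in $[p-4L,p+4L)$. Cut this interval into $32$ half-open pieces of length $L/4$. If a piece contains such an $n$, then its integers lie in $J_n$, and $\alpha(J_n)<\varepsilon/L$. Therefore
$$\alpha(A)\le\sum_{p\in B}\sum_{i\ge0}\frac{32\varepsilon}{2^i\ell_p}\le256M\varepsilon.$$
Under (W1) we would get $\limsup_m\alpha(\{f^m=1\})\le256M\varepsilon$ for all $\varepsilon>0$, which is impossible. ■

The next lemma turns a test sequence into a failure of convergence. Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. After passing to a subsequence, every test sequence satisfies $1<\min I_1$ and $\max I_m<\min I_{m+1}$. For such a sequence and $n\in I_m$, write $f_n=f_n^m$ and
$$v_n=(\cos f_n)e_m+(\sin f_n)e_0,\qquad p_n=-(\sin f_n)e_m+(\cos f_n)e_0.\tag{2.2}$$
We denote the operator $y\mapsto\langle y,p\rangle p$ by $p\otimes p$.

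**Lemma 2.4.** *Let such a test sequence be given. Let $A_n$ be self-adjoint operators on $\ell^2$ with $0\le A_n\le\mathrm{Id}$, and assume that*

(a) *$\sup_m\sum_{n\in I_m}\langle A_nv_n,v_n\rangle<\infty$;*

(b) *$A_n\ge\frac14\,p_n\otimes p_n$ whenever $n-1,n\in I_m$ and $f_{n-1}\ne f_n$.*

*Then no sequence satisfying $y_{n+1}=\alpha_ne_0+(1-\alpha_n)(y_n-A_ny_n)$ converges strongly to $0$.*

*Proof.* Suppose $y_n\to0$, and let $\eta_m=\sup_{n\ge\min I_m}\|y_n\|$. Since $A_n^2\le A_n$,
$$\|y_{n+1}\|^2\le\|y_n\|^2-\langle A_ny_n,y_n\rangle+2\alpha_n\langle e_0,y_{n+1}\rangle.$$
Hence
$$\Delta_m:=\sum_{n\in I_m}\langle A_ny_n,y_n\rangle\le\eta_m^2+2\eta_m\alpha(I_m)\to0.$$
Pairing the recursion with $v_n$ and summing over $I_m=[a,b]$ gives
$$\sum\alpha_n\sin f_n=\sum\alpha_n\langle y_n-A_ny_n,v_n\rangle+\sum\langle A_ny_n,v_n\rangle+\sum\langle y_{n+1}-y_n,v_n\rangle.\tag{2.3}$$
The left side is bounded away from zero. The first sum on the right is $O(\eta_m)$. The second is $O(\Delta_m^{1/2})$, by (a) and the Cauchy–Schwarz inequality. The third equals
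$$\langle y_{b+1},v_b\rangle-\langle y_a,v_a\rangle+\sum_{n=a+1}^b\langle y_n,v_{n-1}-v_n\rangle.$$
With $d_n=f_{n-1}-f_n$ we have $v_{n-1}-v_n=(\cos d_n-1)v_n+(\sin d_n)p_n$. So, by (b),
$$|\langle y_n,v_{n-1}-v_n\rangle|\le\eta_md_n^2+2|d_n|\langle A_ny_n,y_n\rangle^{1/2}.$$
As $\sum d_n^2$ is bounded in $m$, the third sum is $O(\eta_m+\Delta_m^{1/2})$. Thus the right side of (2.3) tends to zero, a contradiction. ■

**Lemma 2.5.** *Suppose $d_n\ge0$, $d_n\not\to0$ and $d_{n+1}\le d_n+L\alpha_n$ for some $L>0$. Then there are $\varepsilon>0$ and a window sequence with $\inf_m\alpha(I_m)>0$ such that $d_n\ge\varepsilon$ on every $I_m$.*

*Proof.* Choose $\varepsilon>0$ with $d_N\ge2\varepsilon$ for infinitely many $N$. For each large such $N$, take an interval $I$ ending at $N$ with $\varepsilon/(2L)\le\alpha(I)\le\varepsilon/L$. ■

A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. Trees form a compact metrizable space under pointwise convergence of indicator functions. The following classical fact follows from [9, Theorems 14.11 and 27.1].

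**Lemma 2.6.** *The set of well-founded trees is not analytic.*

## 3. CONVERGENCE RESULTS UNDER CONDITIONS ON THE COLUMNS

We begin with the sufficiency of (W1).

**Theorem 3.1.** *Assume* (1.2). *If every column of an array satisfies* (W1), *then the array is good in every Hilbert space.*

*Proof.* Suppose $x_n\not\to z$ and take $k,\delta,g$ from Lemma 2.2. There is a window sequence with
$$\inf_m\alpha(\{n\in I_m:g(x_n)\ge1\})>0.$$
Set $f_n^m=\min\{1,g(x_n)^+\}$ for $n\in I_m$, and $f_n^m=0$ otherwise. If $L$ is a Lipschitz constant of $g$, then
$$E_{\theta^k}(f^m)\le2+\sum_{n\in I_m}\big(\delta^{-2}D_n+L^2\|x_{n+1}-x_n\|^2\big).$$
By Lemma 2.1 this is bounded in $m$. So $\theta^k$ has a test sequence, contrary to Lemma 2.3. ■

**Remark 3.1.** If $\liminf_nw([n,n+L])>0$ for some $L$, then $(\ell_n)$ is bounded and $\rho_n\to0$. Hence (W1) covers (1.3), as well as the use of one mapping at a time with a bounded gap for each index. By Lemma 2.3, it also holds when $\alpha_n=o(w_n)$. The same lemma shows that (W1), like (1.3), is unaffected by scaling and by changing finitely many terms.

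The next theorem shows that (W1) is the weakest sufficient condition with these two invariance properties.

**Theorem 3.2.** *Assume* (1.2), *and let $w$ be a sequence in $[0,1]$ that fails* (W1). *There is an array, each of whose columns is eventually a positive multiple of $w$, with the following property. For some orthogonal projections $R_k$ onto hyperplanes of $\ell^2$ and some $u$, no sequence generated by* (1.1) *converges strongly to $P_Su$.*

*Proof.* Take a test sequence for $w$ and use the notation (2.2). For $k\in I_m$ put $\varepsilon_k=2^{-k-1}/|I_m|$. For $k$ outside all the windows put $\varepsilon_k=2^{-k-1}$ and $p_k=e_0$. Define
$$\theta_n^k=\varepsilon_kw_n\quad(k<n),\qquad\theta_n^n=1-\sum_{k<n}\theta_n^k\ge\tfrac12,\qquad R_k=\mathrm{Id}-p_k\otimes p_k.$$
Let $u=e_0$. Since $p_1=e_0$, the subspace $S$ is orthogonal to $u$, so $P_Su=0$.

Now (1.1) is the recursion of Lemma 2.4 with $A_n=\sum_k\theta_n^k\,p_k\otimes p_k$, and (b) of that lemma holds. Let $n\in I_m$. We have $\langle p_n,v_n\rangle=0$, and $|\langle p_k,v_n\rangle|\le f_n$ for $k<\min I_m$. Therefore
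$$\langle A_nv_n,v_n\rangle\le w_nf_n^2+1/|I_m|.$$
This gives (a), and Lemma 2.4 applies. ■

In Theorem 3.2 we were free to choose the array. We now treat a prescribed one. The additional idea is that one coordinate of the iterate can record the time.

**Theorem 3.3.** *Assume* (1.2), *and let $w$ be a sequence in $[0,1]$ that fails* (W1). *Let an array satisfy $\theta_n^k=O(w_n)$ as $n\to\infty$ for each $k$. Then there are an admissible family of $C^\infty$ selfmappings of $\mathbb R\oplus\ell^2$ and points $u,x_1$ such that $d(x_n,S)\not\to0$.*

*Proof.* *Step 1.* We construct integers $0=K_0<K_1<\cdots$ and a test sequence for $w$ with $I_m\subset(K_{m-1},K_m]$ such that, for $n\in I_m$,
$$f^m_{n-1}\ne f^m_n\quad\Longrightarrow\quad\mu_n:=\sum_{k\le K_{m-1}}\theta_n^k\le\tfrac12.\tag{3.1}$$
By Lemma 2.3, there are $M,c>0$ and pairs $(I,f)$, with $\min I$ arbitrarily large and $f$ vanishing outside $I$, such that
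$$\alpha(I)\le M,\qquad E_w(f)\le M,\qquad\alpha(\{f=1\})\ge2c.$$
Given $K_{m-1}$, choose $\delta\in(0,1]$ and $N>K_{m-1}+1$ so that $n\ge N$ and $w_n<\delta$ imply $\sum_{k\le K_{m-1}}\theta_n^k\le1/2$. Put $L=\lceil16M/\delta\rceil$. Take a pair $(I,f)$ with $\min I\ge N$ and $2L^2\max_{n\in I}\alpha_n\le c$, and let
$$Z=\{n:\ w_n\ge\delta,\ \max\{f_{n-1},f_n\}>1/2\}.$$
For $n\in Z$ we have $w_nf_n^2+(f_n-f_{n-1})^2\ge\delta/16$. Hence $|Z|\le L$.

Put $\psi_j=\min\{1,d(j,Z\cup(Z-1))/L\}$, with $\psi=1$ if $Z=\emptyset$. This function has increments of size at most $1/L$ and total variation at most $2L$. It differs from $1$ at no more than $2L^2$ integers. Define
$$f^m=\min\{(2f-1)^+,\psi\},\qquad I_m=I,\qquad K_m=\max I.$$
Then $E_w(f^m)\le4M+2$ and $\alpha(\{f^m=1\})\ge c$. If $w_n\ge\delta$, then $f^m_{n-1}=f^m_n=0$. This proves (3.1). From now on we use (2.2) for this test sequence.

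*Step 2.* We define the mappings. Choose $c_k\ge1$ with $\theta_n^k\le c_k(w_n+2^{-n})$ for all $n$, and put $\varepsilon_k=2^{-k}/c_k$. Then
$$\kappa_n:=\sum_k\theta_n^k\varepsilon_k\le\min\{1,\,w_n+2^{-n}\}.$$
Let $G$ be the diagonal operator with $Ge_0=e_0$ and $Ge_m=e_m/K_m$ for $m\ge1$. The numbers $\pi_n=\prod_{j<n}(1-\alpha_j)$ decrease strictly. So there are $C^\infty$ functions $\chi_n:\mathbb R\to[0,1]$ with disjoint supports and $\chi_n(\pi_n)=1$. For $K_{m-1}<k\le K_m$, set
$$B_k(s)=\varepsilon_kG+\frac12\sum_{n\in I_m}\chi_n(s)\,p_n\otimes p_n,\qquad R_k(s,y)=(s,\ y-B_k(s)y).$$

Each $R_k$ is $C^\infty$, and $\varepsilon_kG\le B_k(s)\le\mathrm{Id}$. Thus $B_k(s)$ is injective and $F(R_k)=\mathbb R\times\{0\}$. The inequality $\langle B_k(s)y,y\rangle\ge\|B_k(s)y\|^2$ says that $R_k$ is firmly quasi-nonexpansive. If $(s_j,y_j)\rightharpoonup(s,y)$, then $B_k(s_j)\to B_k(s)$ in operator norm, so $B_k(s_j)y_j\rightharpoonup B_k(s)y$. Hence $R_k$ is demiclosed.

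*Step 3.* Take $u=(0,e_0)$ and $x_1=(1,0)$. Then $x_n=(\pi_n,y_n)$, where $(y_n)$ satisfies the recursion of Lemma 2.4 with $A_n=\sum_k\theta_n^kB_k(\pi_n)$. For $n\in I_m$,
$$A_n=\kappa_nG+\frac{1-\mu_n}{2}\,p_n\otimes p_n.$$
Condition (b) of Lemma 2.4 follows from (3.1). Condition (a) follows from
$$\langle A_nv_n,v_n\rangle\le(w_n+2^{-n})f_n^2+1/K_m$$
and $|I_m|\le K_m$. Consequently $d(x_n,S)=\|y_n\|\not\to0$. ■

**Proposition 3.4.** *Assume* (1.2) *and let $H\ne\{0\}$.*

(1) *If some column of an array fails* (W2), *then convergence to $P_Su$ fails for some $u$ and some family of orthogonal projections of $H$.*

(2) *If $H=\mathbb R$ and every column satisfies* (W2), *then the array is good in $H$.*

*Proof.* (1) There are $k$ and a window sequence with $\inf_m\alpha(I_m)>0$ and $\sup_m\theta^k(I_m)<\infty$. Take $R_k=0$, $R_j=\mathrm{Id}$ for $j\ne k$, and $u\ne0$. Then $S=\{0\}$ and
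$$x_{n+1}-x_n=\alpha_nu-\big(\alpha_n+(1-\alpha_n)\theta_n^k\big)x_n.$$
If $x_n\to0$, summation over $I_m$ gives $\alpha(I_m)u\to0$, which is false.

(2) Suppose $x_n\not\to z$ and take $k,\delta,g$ from Lemma 2.2. On the line, every $R_jx_n$ lies between $x_n$ and $z$. As $g(z)<0$, we get $g(x_{n+1})^+\le g(x_n)^++O(\alpha_n)$. Lemma 2.5 provides windows with $\inf_m\alpha(I_m)>0$ on which $g(x_n)>0$, and hence $\theta_n^k\le\delta^{-2}D_n$. By Lemma 2.1, $\theta^k$ fails (W2). ■

**Theorem 3.5.** *Assume* (1.2), *and let an array have comparable columns.*

(1) *If $\dim H=\infty$, the array is good in $H$ if and only if $\theta^1$ satisfies* (W1).

(2) *If $1\le\dim H<\infty$, the array is good in $H$ if and only if $\theta^1$ satisfies* (W2).

*Proof.* (1) If $\theta^1$ satisfies (W1), then so does every column by Lemma 2.3, and Theorem 3.1 applies. Otherwise use Theorem 3.3 with $w=\theta^1$, taking for $C$ a subspace isometric to $\mathbb R\oplus\ell^2$.

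(2) Necessity is Proposition 3.4(1). For sufficiency, suppose $x_n\not\to z$ and put $d_n=d(x_n,S)$. By Lemma 2.2, $d_n\not\to0$. By (2.1) and Lemma 2.1, $d_{n+1}\le d_n+M\alpha_n$. Take $\varepsilon$ and $(I_m)$ from Lemma 2.5.

There are $K\in\mathbb N$ and $\delta>0$ such that
$$d_n\ge\varepsilon\quad\Longrightarrow\quad\max_{k\le K}\|x_n-R_kx_n\|\ge\delta.$$
Otherwise, norm compactness and demiclosedness would give a point of $S$ at distance at least $\varepsilon$ from $S$. Thus $\min_{k\le K}\theta_n^k\le\delta^{-2}D_n$ on $I_m$. Comparability and Lemma 2.1 show that $\theta^1(I_m)$ is bounded, so (W2) fails. ■

## 4. ARBITRARY ARRAYS

Arrays form a compact metrizable space under entrywise convergence. A *control* is a map $\sigma:\mathbb N\to\mathbb N$ with $\sigma(n)\le n$. We identify it with the array in which $\theta_n^{\sigma(n)}=1$ for all $n$.

**Theorem 4.1.** *Assume* (1.2). *There is a continuous map $\mathcal T\mapsto\sigma_{\mathcal T}$ from trees to controls with the following properties.*

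(1) *If $\mathcal T$ has an infinite branch, then convergence to $P_Su$ under $\sigma_{\mathcal T}$ fails for some family of orthogonal projections of $\mathbb R^2$ and some $u=x_1$.*

(2) *If $\mathcal T$ is well-founded, then $\sigma_{\mathcal T}$ is good in every Hilbert space.*

*Proof.* Enumerate the finite sequences as $s_1,s_2,\dots$, so that each comes after its proper initial segments. Split $\{2,3,\dots\}$ into consecutive groups $G_1,G_2,\dots$ with $|G_j|=2^j+1$. Let $\varphi$ map each $G_j$ bijectively onto $\{0,2^{-j},2\cdot2^{-j},\dots,1\}$. Given $\mathcal T$, put
$$B_m=\begin{cases}\{j:s_j\text{ is an initial segment of }s_m\},&s_m\in\mathcal T,\\ \emptyset,&s_m\notin\mathcal T,\end{cases}\qquad\Gamma_m=\bigcup_{j\in B_m}G_j.$$
Thus $B_m\subset[1,m]$, and $m\in B_m$ when $s_m\in\mathcal T$.

Next we divide the time axis, independently of $\mathcal T$. Choose increasing integers $N_m\ge\max G_m$ such that $\alpha_n\le4^{-m}/(4m)$ for $n\ge N_m$.

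- A *cell* of order $m$ is an interval $J\subset[N_m,\infty)$ with $4^{-m}\le\alpha(J)\le2\cdot4^{-m}$. It has at least $4m$ elements.
- A *sweep* $U$ of order $m$ consists of $2^m+1$ consecutive cells of order $m$. Hence $\alpha(U)\le3\cdot2^{-m}$.
- A *stage* $V$ of order $m$ consists of $2^m$ consecutive sweeps of order $m$. Hence $1\le\alpha(V)\le3$.

Partition $[N_1,\infty)$ into stages as follows. Take stages of order $1$ until $N_2$ is passed, then stages of order $2$ until $N_3$ is passed, and so on, using each order at least once. Give the cells of each sweep of order $m$ the *angles* $0,2^{-m},\dots,1$. They increase in the odd-numbered sweeps of a stage and decrease in the even-numbered ones.

In a stage of order $m$, define $\sigma=\sigma_{\mathcal T}$ by two rules.

- If $n$ is an odd multiple of $2^{k-1}$, where $2\le k\le\max G_m$ and $k\notin\Gamma_m$, put $\sigma(n)=k$.
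- In a cell with angle $t$, assign the indices $k\in\Gamma_m$ with $\varphi(k)=t$, in increasing order, to the first integers $n\equiv1\pmod4$ of the cell. There are at most $m$ such indices.

At all remaining times put $\sigma(n)=1$. Then $\sigma(n)\le n$. Each value $\sigma(n)$ depends on the membership of at most one $s_m$ in $\mathcal T$, so the map is continuous. In a stage of order $m$:

(a) each $k\in\Gamma_m$ occurs exactly once in every sweep, in the cell with angle $\varphi(k)$;

(b) each other $k\le\max G_m$ occurs among any $2^{k+1}$ consecutive times;

(c) no index larger than $\max G_m$ occurs.

*Proof of* (1). Fix an infinite branch, and let $B$ be the set of $m$ for which $s_m$ lies on it. Then $B_m=B\cap[1,m]$ for $m\in B$. Write $v(t)=(\cos t,\sin t)$. For $k\in\bigcup_{j\in B}G_j$, let $R_k$ be the orthogonal projection onto $\mathbb Rv(\varphi(k))$. For all other $k$, let $R_k=\mathrm{Id}$. Then $S=\{0\}$. With $u=x_1=v(0)$, all iterates lie in the cone $\{rv(t):r\ge0,\ 0\le t\le1\}$.

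Consider a stage of order $m\in B$. By (a) and (c), each mapping used in it is either the identity or the projection onto the line given by the angle of the current cell. Every cell contains at least one such projection. Let $n_1<\dots<n_p$ be their times and $t_1,\dots,t_p$ their angles. Put
$$\xi_i=\langle x_{n_i},v(t_i)\rangle\ge0,\qquad\beta_i=\prod_{n_i\le n<n_{i+1}}(1-\alpha_n).$$
Then $x_{n_{i+1}}=(1-\beta_i)u+\beta_i\xi_iv(t_i)$, and therefore
$$\xi_{i+1}\ge\cos(t_{i+1}-t_i)\big((1-\beta_i)\cos1+\beta_i\xi_i\big).$$
By induction,
$$\xi_p\ge(\cos1)\Big(1-\prod_{i<p}\beta_i\Big)\prod_{i<p}\cos(t_{i+1}-t_i).$$
The angle changes $4^m$ times, each time by $2^{-m}$, so the last product is at least $1/2$. The interval $[n_1,n_p)$ contains at least $4^m$ full cells, so $\prod_{i<p}\beta_i\le e^{-1}$. Hence $\|x_{n_p}\|\ge\frac12(1-e^{-1})\cos1$. Since $B$ is infinite, $x_n\not\to0$.

*Proof of* (2). Suppose that $x_n\not\to z$ for some admissible family. Let $k_0$ and $g$ be the index and the function from Lemma 2.2, and put $A=\{n:g(x_n)\ge1\}$. The members of a window sequence meet a bounded number of stages each. So there is $c>0$ such that, for infinitely many $m$, some stage $V_m$ of order $m$ satisfies $\alpha(A\cap V_m)\ge c$. From now on $m$ runs through these values.

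After passing to a subsequence, the indicator functions of $B_m$ converge pointwise to that of a set $B$. The nodes $s_j$, $j\in B$, form a chain in $\mathcal T$. Since $\mathcal T$ is well-founded, $B$ is finite. Put
$$\Gamma=\bigcup_{j\in B}G_j,\qquad S'=\bigcap_{k\notin\Gamma}F(R_k).$$
For large $m$ we have $\Gamma\subset\Gamma_m$. For each fixed $k\notin\Gamma$, property (b) applies to $k$ in $V_m$ once $m$ is large.

For $q\in S'$, Lemma 2.1 gives
$$\|x_{n+1}-q\|-\|x_n-q\|\le M\alpha_n+\mathbf 1_\Gamma(\sigma(n))\sqrt{D_n}.$$
By (a), for large $m$ exactly $2^m|\Gamma|$ times $n\in V_m$ have $\sigma(n)\in\Gamma$. By the Cauchy–Schwarz inequality and Lemma 2.1, the positive increments of $\|x_n-q\|$ over $V_m$ add up to $O(2^{m/2})$. The net change is at most the diameter of the orbit in absolute value. Thus, uniformly in $q\in S'$,
$$\sum_{n\in V_m}\big|\|x_{n+1}-q\|-\|x_n-q\|\big|=O(2^{m/2}).\tag{4.1}$$

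Let $Y$ be the closed linear span of $z$ and the orbit, and let $(q_i)$ be dense in $S'\cap Y$. Define
$$\omega_n=D_n+\|x_{n+1}-x_n\|^2+\sum_{i\ge1}2^{-i}\big|\|x_{n+1}-q_i\|-\|x_n-q_i\|\big|.$$
By (4.1) and Lemma 2.1, $\omega(V_m)=O(2^{m/2})$. On the other hand, $A$ meets at least $c2^m/3$ sweeps of $V_m$. Hence there are sweeps $U_m\subset V_m$ with
$$U_m\cap A\neq\emptyset,\qquad\omega(U_m)\to0.\tag{4.2}$$

If $n_m\in U_m$, then every weak cluster point of $(x_{n_m})$ belongs to $S'\cap Y$. Indeed, fix $k\notin\Gamma$. For large $m$, (b) gives $j_m\in U_m$ with $\sigma(j_m)=k$ and $|j_m-n_m|\le2^{k+1}$. By (4.2), $x_{j_m}-x_{n_m}\to0$ and $x_{j_m}-R_kx_{j_m}\to0$. The claim follows from demiclosedness.

Now choose $n_m\in U_m\cap A$. Along a subsequence, $x_{n_m}\rightharpoonup a\in S'\cap Y$ with $g(a)\ge1$. So $a\notin F(R_{k_0})$, which forces $k_0\in\Gamma$. By (a), there are $n_m'\in U_m$ with $\sigma(n'_m)=k_0$. Along a further subsequence, $x_{n_m'}\rightharpoonup a'\in S'\cap Y$. Since $D_{n_m'}\to0$, we also have $a'\in F(R_{k_0})$.

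By (4.2), $\|x_{n_m}-q\|-\|x_{n_m'}-q\|\to0$ for every $q=q_i$, and so by density for $q=a$ and $q=a'$. The same holds for the squared norms. Subtracting these two relations yields
$$\langle x_{n_m}-x_{n_m'},\,a-a'\rangle\to0.$$
Hence $a=a'\in F(R_{k_0})$, a contradiction. ■

**Corollary 4.2.** *Assume* (1.2). *Let $\mathcal A$ be an analytic set of arrays, each of which gives $x_n\to P_Su$ for all families of orthogonal projections of $\mathbb R^2$ and all $u,x_1$. Then some control outside $\mathcal A$ is good in every Hilbert space. In particular, if $\dim H\ge2$, the set of arrays that are good in $H$ is not analytic, and hence not Borel.*

*Proof.* Otherwise, by Theorem 4.1, the well-founded trees would form the preimage of $\mathcal A$ under a continuous map. This contradicts Lemma 2.6. For the last assertion, take for $C$ a two-dimensional subspace of $H$. ■

**Remark 4.1.** Thus every sufficient Borel condition on the array, including that of Theorem 3.1, misses some good control. The restriction $\dim H\ge2$ is sharp, because Proposition 3.4 characterizes the good arrays on the line by a Borel condition.

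## 5. APPLICATIONS

### 5.1. Nonsummable coefficients

Theorem 3.5 gives the exact conditions for the weights (1.4), with $\theta_n^1=\lambda_1/\Lambda_n$. The following consequences do not depend on the dimension.

**Corollary 5.1.** *Let $H\ne\{0\}$, let the array be given by* (1.4), *and consider only sequences $(\alpha_n)$ that satisfy* (1.2).

(1) *The array is good in $H$ if $\alpha_n\Lambda_n\to0$. It is not good if $\liminf_n\alpha_n\Lambda_n>0$.*

(2) *It is good for every $(\alpha_n)$ if and only if $\sum_k\lambda_k<\infty$.*

(3) *It is good for some $(\alpha_n)$ if and only if $\sum_n1/\Lambda_n=\infty$.*

*Proof.* The first claim in (1) follows from Theorem 3.1 and Remark 3.1. In the second case $\theta_n^1=O(\alpha_n)$, so (W2) fails and Proposition 3.4 applies.

If $(\Lambda_n)$ is bounded, then always $\alpha_n\Lambda_n\to0$. If it is not, take $\alpha_n=\frac12\max\{1/n,\lambda_1/\Lambda_n\}$. Together with (1), this proves (2).

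If $\sum_n1/\Lambda_n<\infty$, then $\theta^1$ fails (W2) for every $(\alpha_n)$. Otherwise put
$$\alpha_n=\Lambda_n^{-1}\Big(1+\sum_{j\le n}\Lambda_j^{-1}\Big)^{-1}.$$
This satisfies (1.2) by the Abel–Dini theorem, and $\alpha_n\Lambda_n\to0$. ■

**Example 5.1.** Take the arithmetic means, $\lambda_k=1$. Let $\alpha_n=1/(j+2)$ if $n=2^j$ with $j\ge0$, and $\alpha_n=2^{-n}$ otherwise.

In a window sequence with $\inf_m\alpha(I_m)>0$, the number of powers of two in $I_m$ tends to infinity. So $w_n=1/n$ satisfies (W2). However, $\ell_n\sim\sqrt{n/2}$, so $\rho_{2^j}\to\infty$, and the powers of two do not form a negligible set. Thus (W1) fails. By Theorem 3.5, this method converges to $P_Su$ for all admissible families in every finite dimension, but not in $\ell^2$.

**Remark 5.1.** Theorem 4.3 and case (iii) of Theorem 4.2 in [11] are stated without demiclosedness. Some such hypothesis is needed, whatever the array. On $\mathbb R$, let $R_kx=(x+1)/2$ for $x>1$ and $R_kx=0$ for $x\le1$. These mappings are firmly quasi-nonexpansive and $S=\{0\}$. Yet $u=x_1=2$ gives $x_n>1$ for all $n$.

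### 5.2. Proximal point methods and convex feasibility

Resolvents of maximal monotone operators with a common zero form an admissible family. So do metric projections onto closed convex sets with a common point.

**Corollary 5.2.** *Assume* (1.2). *Theorems 3.1 and 3.5(2) and Corollaries 4.2 and 5.1 remain true if "good" refers only to families of resolvents, or only to families of metric projections. For either class,* (W1) *is the weakest sufficient condition on single columns in $\ell^2$ that ignores scaling and finitely many terms.*

*Proof.* The convergence statements hold for all admissible families. The counterexamples in Theorem 3.2, Proposition 3.4 and Theorem 4.1 consist of orthogonal projections onto subspaces, which are also resolvents of normal cone operators. ■

The mappings in Theorem 3.3 need not be nonexpansive. We therefore do not claim that (W1) is necessary for the particular weights (1.4) within these two smaller classes.

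## REFERENCES

1. K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, *Nonlinear Anal.*, **67** (2007), 2350-2360.
2. K. Barshad and Y. Censor, Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators, arXiv:2603.14270.
3. H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, *J. Math. Anal. Appl.*, **202** (1996), 150-159.
4. Y. Censor and A. Nisenbaum, String-averaging methods for best approximation to common fixed point sets of operators: the finite and infinite cases, arXiv:2103.07891.
5. P. L. Combettes, Construction d'un point fixe commun à une famille de contractions fermes, *C. R. Acad. Sci. Paris Sér. I Math.*, **320** (1995), 1385-1390.
6. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
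7. S. A. Hirstoaga, Iterative selection methods for common fixed point problems, *J. Math. Anal. Appl.*, **324** (2006), 1020-1035.
8. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35-61.
9. A. S. Kechris, *Classical Descriptive Set Theory*, Graduate Texts in Mathematics, Vol. 156, Springer, New York, 1995.
10. H. Khatibzadeh and V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979.
11. H. Khatibzadeh and S. Ranjbar, Halpern type iterations for strongly quasi-nonexpansive sequences and its applications, *Taiwanese J. Math.*, **19** (2015), 1561-1576.
12. T. Y. Kong, H. Pajoohesh and G. T. Herman, String-averaging algorithms for convex feasibility with infinitely many sets, arXiv:1807.00234.
13. P.-E. Maingé, Approximation methods for common fixed points of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **325** (2007), 469-479.
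14. V. Maz'ya and M. Shubin, Discreteness of spectrum and positivity criteria for Schrödinger operators, *Ann. of Math.*, **162** (2005), 919-942.
15. Z. Shen, $L^p$ estimates for Schrödinger operators with certain potentials, *Ann. Inst. Fourier*, **45** (1995), 513-546.
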